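\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\Kpi}{\ensuremath{\mathbf{KDe}(\Pi)}}
\newcommand{\Cpi}{\ensuremath{\mathbf{CDe}(\Pi)}}
\newcommand{\Gpi}{\ensuremath{\mathbf{GLDe}(\Pi)}}
\newcommand{\PA}{\ensuremath{\mathsf{PA}}}
\newcommand{\PSPACE}{\ensuremath{\mathbf{PSPACE}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\Tow}{\mathrm{Tow}}
\newcommand{\sat}{\mbox{\texttt{Sat}}}
\newcommand{\all}{\mbox{\texttt{all}}}
\newcommand{\any}{\mbox{\texttt{any}}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\rat}{\mathbb{Q}}

\begin{document}
\title{Well-founded bounded density: transfinite derivatives and iterated Parikh rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Unlike full density, the axioms $\Diamond_i p\to\Diamond_i\Diamond_{i+1}p$ ($i<\pi$) of bounded density are compatible with well-founded time. We ask what they describe there. Together with nesting, transitivity and L\"ob-type axioms, they turn out to axiomatize the transfinite iterates of Cantor's derived-set operator, on $T_D$ spaces and on scattered spaces. Both resulting logics are \PSPACE-complete. The second is also the provability logic of the hierarchy obtained from Peano arithmetic by iterating Parikh's rule, a fact that was known for one iteration. More generally, we classify the logics of all families of $\Sigma_1$-complete $\Sigma_1$ provability predicates that obey these axioms over a consistent extension of Peano arithmetic. They are exactly the logics of the nonzero ordinals, and they form a chain indexed by the ordinals $0<\alpha\le\omega^{\pi+1}$.
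\end{abstract}

\section*{Introduction}

\paragraph{Context}
The logic \Kpi\ of bounded density was introduced by Gasquet~\cite{Gasquet}, extending the bimodal case of~\cite{BalGasq}. It has a modality for each $i\in\Pi=\{0,\dots,\pi\}$ and the axioms $\Diamond_ip\to\Diamond_i\Diamond_{i+1}p$ for $i<\pi$. These axioms put an infinite backward $R_{i+1}$-chain inside every $R_i$-edge. By folding such chains into loops, Gasquet shows that the logic is \PSPACE-complete for each fixed $\pi$.

\paragraph{Motivation}
The reading proposed in~\cite{Gasquet} is that of a time which cannot be subdivided forever, with the admission that the logics may look artificial. Loops have no place in such a time, so let us forbid infinite paths altogether. No nonempty dense relation meets this requirement. Bounded density does, and an $R_i$-edge then lowers the ordinal rank by at least $\omega^{\pi-i}$. The density axiom starts to look like the identity $\omega^n+\omega^{n+1}=\omega^{n+1}$.

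This suggests a question: \emph{is bounded density the logic of transfinite iteration?} Two classical diamonds are iterated along the ordinals, Cantor's derived set and consistency. For each of them we ask whether bounded density, with the expected background laws, accounts for all the modal principles that the iterates obey.

\paragraph{Our result}
The answer is positive. We extend \Kpi\ by nesting and transitivity axioms, and call the result \Gpi\ when L\"ob's axiom is added and \Cpi\ when a weak form of it is added.
\begin{enumerate}
\item Read $\Diamond_i$ as the $\omega^{\pi-i}$-th derived set. Then \Cpi\ is the logic of all $T_D$ spaces and \Gpi\ is the logic of all scattered spaces (Theorem~\ref{th:complete}). Both are \PSPACE-complete (Theorem~\ref{th:pspace}).
\item Over normal modal logic, three schemes axiomatize the derivatives of all ordinal orders on $T_D$ spaces (Theorem~\ref{th:all}).
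\item The logic of a nonzero ordinal is either \Gpi\ or $\Gpi+\Box^\alpha\bot$ with $0<\alpha<\omega^{\pi+1}$. It is \Gpi\ exactly from $\omega^{\omega^{\pi+1}}$ on (Theorem~\ref{th:ordinals}).
\item The same list consists of the provability logics of the families of $\Sigma_1$ predicates that satisfy conditions (P1)--(P5) of Section~\ref{sec:prov} over a consistent extension of \PA. In particular, \Gpi\ is the logic of $\pi$ iterations of Parikh's rule over \PA\ (Theorems~\ref{th:arith} and~\ref{th:parikh}).
\end{enumerate}

\paragraph{Our contribution}
For $\pi=0$ these are classical results: Esakia's on $\mathbf{K4}$ and $\mathbf{GL}$~\cite{Esakia,BekGab}, Abashidze's and Blass's on $\omega^\omega$~\cite{Abashidze,Blass}, and Solovay's and Visser's on provability~\cite{Solovay,Visser}. For $\pi=1$, \Gpi\ is the logic $\mathbf{GLT}$ of Lindstr\"om~\cite{Lindstrom}, who proved it decidable and complete for ordinary and Parikh provability. Henk and Pakhomov, with Shavrukov, extended this completeness over \PA\ to a wide class of pairs of predicates, including slow provability~\cite{HP}. These are the closest earlier results. We claim no novelty for the decidability, the relational semantics or the completeness over \PA\ of $\mathbf{GLT}$. As far as we know, the arithmetical theorem is new for $\pi\ge2$, and the topological theorems and the classification are new already for $\pi=1$.

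Transfinite iteration has entered modal logic in other ways. In~\cite{Bek91} consistency is iterated over a fixed base theory, and the calculus of~\cite{HJ} is strictly positive and has no variables. Tangled modalities~\cite{GH} express the limit of the Cantor--Bendixson process but not its stages. Japaridze's logic $\mathbf{GLP}$ contains the density axioms, with the indices reversed, but its diamonds are derivatives in different topologies~\cite{BekGab}. Our main tool is the \emph{tower}, a well-ordered stack of copies of one model, which takes the place of the loops of~\cite{Gasquet}. It is similar in spirit to the blow-up models of~\cite{Bek10}.

\paragraph{Plan of the paper}
Section~\ref{sec:logics} defines the logics and their semantics. Section~\ref{sec:settings} introduces types, and Section~\ref{sec:towers} builds models from towers. Section~\ref{sec:algo} gives an algorithm, whose analysis in Section~\ref{sec:analysis} yields completeness and complexity. The consequences for derived sets and for provability are drawn in Sections~\ref{sec:derived} and~\ref{sec:prov}.

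\section{Logics of well-founded $\Pi$-density}\label{sec:logics}

\paragraph{Syntax}
Formulas are built from atoms with $\bot$, $\neg$, $\wedge$ and the diamonds $\Diamond_i$, $i\in\Pi$. It is convenient to count from the finest modality. We therefore write $\dia n$ for $\Diamond_{\pi-n}$, $[n]$ for its dual, and $S_n$ for the relation $R_{\pi-n}$. Thus \Kpi\ is the least normal logic containing
\[
\dia{n+1}p\to\dia{n+1}\dia np\qquad(n<\pi).\tag{De}
\]

\paragraph{Relational semantics}
A frame $(W,(S_n)_{n\in\Pi})$ is \emph{$\Pi$-dense} if $xS_{n+1}y$ implies $xS_{n+1}zS_ny$ for some $z$. Let $S$ be the union of the relations. We call the frame \emph{well-founded} if it has no infinite path $x_0Sx_1Sx_2\cdots$. Its points then have ranks $\rk(x)=\sup\{\rk(y)+1: xSy\}$.

Unbounded density excludes well-foundedness. Suppose that $R_i\subseteq R_i\circ R_{i+1}$ for all $i\in\nat$, as happens when all $R_i$ equal one dense relation. From $x_0R_iy$ we get $x_0R_ix_1R_{i+1}y$, then $x_1R_{i+1}x_2R_{i+2}y$, and so on. Bounded density behaves differently.

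\begin{proposition}\label{prop:rank}
\begin{enumerate}
\item In a well-founded $\Pi$-dense frame, $xS_ny$ implies $\rk(x)\ge\rk(y)+\omega^n$.
\item A formula of modal depth $k$ that is satisfiable in a $\Pi$-dense frame is satisfiable in a well-founded one, at a point of rank at most $\omega^\pi\cdot k$. This bound is optimal.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The case $n=0$ is clear. If $xS_{n+1}y$, there are $y_0=y,y_1,\dots$ with $xS_{n+1}y_{j+1}S_ny_j$. By induction, $\rk(x)>\rk(y)+\omega^n\cdot j$ for all $j$.

(2) Let the formula hold at $w$ in a $\Pi$-dense model $M$. We build a model whose points $x$ carry an image $f(x)\in M$, a number $b(x)$ and an ordinal $o(x)$. Start with one point carrying $(w,k,\omega^\pi\cdot k)$, and close under two operations.
\begin{itemize}
\item If $b(x)>0$ and $f(x)S_nv$, add a fresh $y$ with $xS_ny$, $f(y)=v$, $b(y)=b(x)-1$ and $o(y)=\omega^\pi\cdot b(y)$.
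\item If $xS_{n+1}y$, choose $v$ with $f(x)S_{n+1}vS_nf(y)$. Add a fresh $z$ with $xS_{n+1}zS_ny$, $f(z)=v$, $b(z)=\max(0,b(x)-1)$ and $o(z)=o(y)+\omega^n$.
\end{itemize}
Since $\omega^n+\omega^{n+1}=\omega^{n+1}$, both operations preserve the following facts. Every point has $o(x)\ge\omega^\pi\cdot b(x)$. Every edge $xS_ny$ has $f(x)S_nf(y)$, $b(y)\ge b(x)-1$ and $o(x)\ge o(y)+\omega^n$. So the frame is $\Pi$-dense and well-founded, with $\rk\le o$. Pull the valuation back along $f$. By induction on formulas, $x$ and $f(x)$ agree on those of depth at most $b(x)$. Optimality follows from (1), applied to $\dia\pi^k\top$.\qed
\end{proof}

\paragraph{Topological semantics}
A space is $T_D$ if every point $x$ has an open neighbourhood $U$ such that $U\setminus\{x\}$ is open. It is \emph{scattered} if every nonempty subspace has an isolated point. All $T_1$ spaces and all scattered spaces are $T_D$. In a $T_D$ space, $dA$ denotes the set of limit points of $A$. In a transitive frame $(W,R)$, it denotes $\{x: xRy\text{ for some }y\in A\}$. In both cases $d\emptyset=\emptyset$, $d(A\cup B)=dA\cup dB$ and $ddA\subseteq dA$. Put
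\[
d^0A=A,\qquad d^{\alpha+1}A=d\,d^\alpha A,\qquad d^\alpha A=\bigcap_{0<\xi<\alpha}d^\xi A\quad\text{for limit }\alpha.
\]

\begin{lemma}\label{lem:iter}
Each $d^\alpha$ preserves finite unions, and $d^\beta d^\alpha A=d^{\alpha+\beta}A$. If $1\le\alpha\le\beta$, then $d^\beta A\subseteq d^\alpha A$.
\end{lemma}
\begin{proof}
For $\alpha\ge1$ we have $d\,d^\alpha A\subseteq d^\alpha A$. At successors this is $dd\subseteq d$, and at limits it follows by induction from monotonicity. This gives the last claim. The other two follow by transfinite induction, since the intersections taken at limits are intersections of decreasing chains.\qed
\end{proof}

A \emph{scale} is a sequence $1=\gamma_0<\dots<\gamma_\pi$ of powers of $\omega$. The \emph{standard} scale is $\gamma_n=\omega^n$. Given a scale, we interpret $\dia n$ as $d^{\gamma_n}$, in $T_D$ spaces and in transitive frames $(W,R)$. Atoms range over arbitrary subsets. We shall use the fact that the ordinals below a power of $\omega$ are closed under addition.

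\paragraph{Axiomatization}
Let \Cpi\ be the least normal extension of \Kpi\ containing
\begin{gather*}
\dia{n+1}p\to\dia np\qquad(n<\pi),\tag{A1}\\
\dia0\dia np\vee\dia n\dia0p\to\dia np\qquad(n\le\pi),\tag{A2}\\
\dia0p\to\dia0(p\wedge\neg\dia0p)\vee\dia\pi p.\tag{A3}
\end{gather*}
Axiom (A3) is a form of the induction axiom of tangled logics~\cite{GH}. The logic \Gpi\ is obtained by deleting its last disjunct, which leaves L\"ob's axiom. For $\pi=0$ the two logics are $\mathbf{K4}$ and $\mathbf{GL}$.

A frame is \emph{nested} if $S_{n+1}\subseteq S_n$ and $(S_0\circ S_n)\cup(S_n\circ S_0)\subseteq S_n$ for all $n$ concerned. One may read $S_0$ as ``later'', and $S_n$ as ``later by at least the $n$-th order of magnitude''.

\begin{lemma}\label{lem:valid}
For every scale, \Cpi\ is valid in $T_D$ spaces and \Gpi\ is valid in scattered spaces. Also, \Gpi\ is valid in well-founded nested $\Pi$-dense frames.
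\end{lemma}
\begin{proof}
The claim about frames is standard correspondence theory. In spaces, normality, (De), (A1) and (A2) follow from Lemma~\ref{lem:iter} and $\gamma_n+\gamma_{n+1}=\gamma_{n+1}$.

Let $x\in dA\setminus d(A\setminus dA)$. Choose an open $U\ni x$ such that $U\setminus\{x\}$ is open and $B=A\cap(U\setminus\{x\})$ is included in $dA$. Then $x\in dB$ and $B\subseteq dB$. In a scattered space this is impossible, so L\"ob's axiom holds there. In general, $B\subseteq d^\alpha B$ for all $\alpha$ by induction. Hence $x\in d^{\alpha+1}B\subseteq d^\alpha A$ for all $\alpha\ge1$, which gives (A3).\qed
\end{proof}

\section{Basic settings}\label{sec:settings}

Fix a scale and a formula $\phi$, and let $F$ be the set of subformulas of $\phi$. A \emph{type} is a tuple $t=(A_t,D^0_t,\dots,D^\pi_t)$ of subsets of $F$ such that $D^0_t\supseteq\dots\supseteq D^\pi_t$, $\bot\notin A_t$, and, whenever the formula on the left belongs to $F$:
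\begin{itemize}
\item $\neg\psi\in A_t$ iff $\psi\notin A_t$;
\item $\psi\wedge\chi\in A_t$ iff $\psi,\chi\in A_t$;
\item $\dia n\psi\in A_t$ iff $\psi\in D^n_t$.
\end{itemize}
The \emph{profile} of $t$ is $(D^0_t,\dots,D^\pi_t)$, and its \emph{weight} is $|t|=\sum_n\mathrm{Card}(D^n_t)$. We put $E_t=A_t\cup D^0_t$, and use the following terms.
\begin{itemize}
\item $t\to_nu$ means that $E_u\subseteq D^n_t$ and that $D^m_u\subseteq D^m_t$ for all $m$.
\item $u$ is \emph{$n$-repeatable} if $n=0$ or $E_u\subseteq D^{n-1}_u$.
\item $u$ is an \emph{$n$-witness for $\psi$ under $t$} if $t\to_nu$, $\psi\in E_u$, $u$ is $n$-repeatable and $|u|<|t|$.
\item $C_t$ is the set of all types $c$ that have the profile of $t$ and satisfy $A_c\subseteq D^0_t$.
\end{itemize}
All these notions depend on $t$ only through its profile.

\section{Towers}\label{sec:towers}

\paragraph{Models of types}
Consider a transitive frame $(W,R)$ in which each point $x$ is labelled with a type. We write $A_x$, $D^n_x$, $E_x$ for the sets of that type, and say that $x$ \emph{sees} $y$ if $xRy$. Let $W_\psi=\{x:\psi\in A_x\}$.

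The \emph{reach} $\rho_\psi(x)$ is the largest $\alpha$ such that $\alpha=0$ or $x\in d^\alpha W_\psi$. It is $\infty$ if there is no largest one. It depends only on the labelled subframe that $x$ sees. With $\sup\emptyset=0$ and $\infty+\xi=\infty$, we have
\begin{equation}\label{eq:reach}
\rho_\psi(x)=\sup\{\rho_\psi(y)+1: xRy,\ y\in W_\psi\cup dW_\psi\}.
\end{equation}
Indeed, each side exceeds $\alpha$ iff $x$ sees a point of $d^\alpha W_\psi$.

The labelling is \emph{correct at $x$} if, for all $\psi\in F$ and $n\in\Pi$,
\[
\psi\in D^n_x\iff\rho_\psi(x)\ge\gamma_n.
\]
A \emph{root} is a point that sees all other points and is seen by no point. A \emph{model of $t$} is a transitive frame with an everywhere correct labelling and a root labelled $t$. Two facts follow at once. First, if each atom $p\in F$ is interpreted as $W_p$, then each $\psi\in F$ has truth set $W_\psi$, by induction on $\psi$. Second, a model of $t$ contains a point of $W_\psi$ iff $\psi\in E_t$.

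\paragraph{Towers}
Let $M$ be a model of $u$ with root $r$. The \emph{tower} $\Tow_n(M)$ consists of disjoint copies $M^\xi$ of $M$, for $\xi<\gamma_n$. In addition, the root $r^\xi$ of $M^\xi$ sees every point of every $M^\eta$ with $\eta<\xi$. This frame is transitive.

\begin{lemma}\label{lem:tower}
If $u$ is $n$-repeatable, then the labelling of $\Tow_n(M)$ is correct everywhere. Moreover, $\rho_\psi(r^\xi)=\rho_\psi(r)+\xi$ for $\psi\in E_u$.
\end{lemma}
\begin{proof}
If $n=0$, the tower is $M$. Let $n>0$. Only the points $r^\xi$ have new successors, so we only need to check these. If $\psi\notin E_u$, the tower has no point in $W_\psi$ and there is nothing to prove.

Let $\psi\in E_u$. Every $r^\eta$ lies in $W_\psi\cup dW_\psi$, and the points other than the $r^\eta$ contribute at most $\rho_\psi(r)$ to the supremum in~(\ref{eq:reach}). So $\rho_\psi(r^\xi)=\rho_\psi(r)+\xi$ by induction on $\xi$. It remains to see that $\rho_\psi(r)+\xi\ge\gamma_m$ iff $\rho_\psi(r)\ge\gamma_m$. For $m<n$ both hold, because $\psi\in D^{n-1}_u$. For $m\ge n$ they are equivalent, because $\xi<\gamma_m$.\qed
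\end{proof}

\begin{lemma}\label{lem:root}
Let $t$ be a type. Suppose that for all $n$ and all $\psi\in D^n_t$, some $n$-witness for $\psi$ under $t$ has a model. Then $t$ has a model.
\end{lemma}
\begin{proof}
Choose one such witness for each pair $(n,\psi)$. List them as $u_j$, with levels $n_j$, models $M_j$ and roots $r_j$. Take the disjoint union of the towers $\Tow_{n_j}(M_j)$ and add a root $x$ labelled $t$. By Lemma~\ref{lem:tower} the labelling is correct away from $x$, and by~(\ref{eq:reach})
\[
\rho_\psi(x)=\max\{\rho_\psi(r_j)+\gamma_{n_j}:\psi\in E_{u_j}\},
\]
where $\max\emptyset=0$. So $\rho_\psi(x)\ge\gamma_m$ iff, for some $j$, either $\psi\in D^m_{u_j}$, or $\psi\in E_{u_j}$ and $n_j\ge m$. Each alternative gives $\psi\in D^m_t$, because $t\to_{n_j}u_j$. Conversely, if $\psi\in D^m_t$, the witness chosen for $(m,\psi)$ satisfies the second alternative.\qed
\end{proof}

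\begin{lemma}\label{lem:cluster}
Let $t$ be a type with $D^0_t=D^\pi_t$ and $C_t\ne\emptyset$. Suppose that each $\psi\in D^0_t$ belongs to $A_c$ for some $c\in C_t$, or has a $0$-witness under $t$ that has a model. Then $t$ has a model.
\end{lemma}
\begin{proof}
Take the disjoint union of models of these witnesses. Add the elements of $C_t$ as points, each labelled with itself, which see one another, themselves and the whole union. Finally add a root $x$ labelled $t$.

If $\psi\notin D^0_t$, no point other than $x$ can lie in $W_\psi$, so the reach of $\psi$ is $0$ on $C_t\cup\{x\}$. If $\psi\in D^0_t$, then $C_t\subseteq dW_\psi$. Since $C_t\cup\{x\}\subseteq dC_t$, the reach is then $\infty$ on $C_t\cup\{x\}$. At all these points every set $D^n$ equals $D^0_t$, so the labelling is correct.\qed
\end{proof}

\paragraph{From frames to spaces}
The next construction is a variant of a standard one; compare~\cite{BLB}.

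\begin{lemma}\label{lem:space}
Let $(W,R)$ be a transitive frame with root $r$. There are a Hausdorff space $Y$ and a surjection $f:Y\to W$ such that $f^{-1}(r)$ is a single point and $f^{-1}d^\alpha A=d^\alpha f^{-1}A$ for all $A$ and $\alpha$. If $W$ is countable, then $Y$ is countable and metrizable. If the frame is well-founded, then $Y$ is compact and scattered.
\end{lemma}
\begin{proof}
Let $Y$ be the tree of finite sequences $s=((x_1,k_1),\dots,(x_l,k_l))$ with $rRx_1R\cdots Rx_l$ and $k_j\in\nat$. Put $f(s)=x_l$, and let $f$ send the empty sequence to $r$. The \emph{cone} of $s$ is the set of its extensions, including $s$. Give $Y$ the topology generated by the cones and their complements. A basic neighbourhood of $s$ is its cone with the cones of finitely many children removed. The space is Hausdorff with a clopen base. If $W$ is countable, so are $Y$ and this base, and $Y$ is metrizable.

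If $f(s)Rx$ with $x\in A$, the children $s^\frown(x,k)$ converge to $s$, so $s\in df^{-1}A$. Conversely, if $s\in df^{-1}A$, a proper extension of $s$ lies in $f^{-1}A$, and $f(s)\in dA$ by transitivity. So $f^{-1}$ commutes with $d$. It also commutes with intersections, and hence with every $d^\alpha$.

If the frame is well-founded, then $d^\alpha W=\emptyset$ for some $\alpha$, so $Y$ is scattered. Every cone is compact by well-founded induction, since a neighbourhood of $s$ covers all but finitely many cones of its children.\qed
\end{proof}

Pulling a valuation back along $f$ therefore preserves the truth of all formulas.

\section{The algorithm}\label{sec:algo}

Let $L$ be \Cpi\ or \Gpi. The function \sat\ checks recursively the hypotheses of Lemma~\ref{lem:root} and, for \Cpi\ only, those of Lemma~\ref{lem:cluster}. The operators \all\ and \any\ run through their arguments one at a time, reusing space. The recursion ends because witnesses have smaller weight. We call $t$ \emph{accepted} if $\sat(t)$ is true. Acceptance does not depend on the scale.

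\begin{algorithm}
\floatname{algorithm}{Function}
\caption{Acceptance of a type in the logic $L$}
\begin{algorithmic}
\Function{\sat}{$t$}
\If{$\all\{\any\{\sat(u): u$ an $n$-witness for $\psi$ under $t\}: n\in\Pi,\ \psi\in D^n_t\}$}
\State \Return true
\ElsIf{$L=\Cpi$ and $D^0_t=D^\pi_t$ and $C_t\ne\emptyset$}
\State $G\gets D^0_t\setminus\bigcup_{c\in C_t}A_c$
\State \Return $\all\{\any\{\sat(u): u$ a $0$-witness for $\psi$ under $t\}:\psi\in G\}$
\Else
\State \Return false
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Analysis of the algorithm}\label{sec:analysis}

\begin{lemma}[Consistent formulas are accepted]\label{lem:accept}
If $\phi$ is $L$-consistent, then some accepted type $t$ has $\phi\in A_t$.
\end{lemma}
\begin{proof}
We work in the canonical frame of $L$, which is nested by (A1) and (A2). A maximal consistent set $x$ has a type $t(x)$, given by $A_x=F\cap x$ and $D^n_x=\{\psi\in F:\dia n\psi\in x\}$. Call such types \emph{realized}. By (A1) and (A2), $xS_ny$ implies $t(x)\to_nt(y)$.

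\smallskip\noindent\emph{Claim. If $\psi\in D^n_x$, there is $y$ such that $xS_ny$, $\psi\in E_y$ and $t(y)$ is $n$-repeatable.}

\smallskip
For $n=0$ this is clear. Let $n>0$ and $k=\mathrm{Card}(F)+1$. Applying (De) $k$ times gives $\dia n\dia{n-1}^k\psi\in x$. So there is a path
\[
x\,S_n\,y_0\,S_{n-1}\,y_1\,S_{n-1}\cdots S_{n-1}\,y_k\qquad\text{with }\psi\in y_k.
\]
By nesting, $xS_ny_j$ and $\psi\in E_{y_j}$ for all $j$. The $k+1$ sets $D^{n-1}_{y_j}$ form a decreasing chain of subsets of $F$, so $D^{n-1}_{y_j}=D^{n-1}_{y_{j+1}}$ for some $j$. Then $E_{y_{j+1}}\subseteq D^{n-1}_{y_j}=D^{n-1}_{y_{j+1}}$, and $y=y_{j+1}$ proves the claim.

\smallskip
We now show by induction on the weight that every realized type $t=t(x)$ is accepted. If for all $n$ each $\psi\in D^n_t$ has a realized $n$-witness under $t$, the first test succeeds. Otherwise fix $n$ and $\psi\in D^n_t$ with no realized $n$-witness. Let
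\[
\delta=\bigwedge_{m\in\Pi}\Big(\bigwedge_{\chi\in D^m_t}\dia m\chi\ \wedge\bigwedge_{\chi\in F\setminus D^m_t}\neg\dia m\chi\Big).
\]
A maximal consistent set contains $\delta$ iff it has the profile of $t$. Take any such set $x'$, and apply the claim to $x'$, $n$ and $\psi$. The resulting type $t(y)$ is not an $n$-witness, so its weight is not less than $|t|$. As $t\to_nt(y)$, it has the profile of $t$. Thus $\delta\in y$ and $x'S_0y$. This proves
\[
L\vdash\delta\to\dia0\delta.
\]
If $L=\Gpi$, L\"ob's axiom gives $L\vdash\neg\delta$, contradicting $\delta\in x$.

If $L=\Cpi$, then (A3) gives $L\vdash\delta\to\dia\pi\delta$. For $\chi\in D^0_t$ we obtain $\dia\pi\dia0\chi\in x$, hence $\dia\pi\chi\in x$. So $D^0_t=D^\pi_t$. Some $S_0$-successor of $x$ contains $\delta$, and its type lies in $C_t$. Finally, let $\chi\in D^0_t$, and take $y$ with $xS_0y$ and $\chi\in y$. Either $t(y)\in C_t$, or $t(y)$ has smaller weight and is a $0$-witness for $\chi$, accepted by induction. So $t$ is accepted.\qed
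\end{proof}

\begin{lemma}[Accepted types have models]\label{lem:model}
Every accepted type $t$ has a model $M_t$, which is countable if the scale consists of countable ordinals. If $L=\Gpi$, then $M_t$ is well-founded, and the predecessors of each point form a chain.
\end{lemma}
\begin{proof}
Use induction on $|t|$ and Lemmas~\ref{lem:root} and~\ref{lem:cluster}, fixing once and for all the accepted witnesses used for each type. For \Gpi\ only Lemma~\ref{lem:root} is needed. Forming towers, taking disjoint unions and adding a root preserve the two additional properties.\qed
\end{proof}

For $L=\Gpi$ and the standard scale, let $\beta(t)$ be the rank of the root of $M_t$. In a tower, $\rk(r^\xi)=\rk(r)+\xi$. So, if the $u_j$ are the chosen witnesses under $t$ and the $n_j$ are their levels,
\begin{equation}\label{eq:beta}
\beta(t)=\max_j\big(\beta(u_j)+\omega^{n_j}\big)<\omega^{\pi+1},
\end{equation}
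with $\beta(t)=0$ when there are none.

\begin{theorem}\label{th:complete}
Fix any scale.
\begin{enumerate}
\item \Cpi\ is the logic of all $T_D$ spaces. If the scale consists of countable ordinals, the logic of $\rat$ is $\Cpi+\dia0\top$.
\item \Gpi\ is the logic of all scattered spaces. It is also the logic of all well-founded nested $\Pi$-dense frames.
\end{enumerate}
\end{theorem}
\begin{proof}
Validity is Lemma~\ref{lem:valid}, together with $d\rat=\rat$. By Lemmas~\ref{lem:accept} and~\ref{lem:model}, a consistent formula $\phi$ holds at the root of some $M_t$. By Lemma~\ref{lem:space} it is satisfiable in a Hausdorff space $Y$, which is scattered when $L=\Gpi$.

If $\phi$ is consistent with $\Cpi+\dia0\top$, apply this to $\phi\wedge\dia0\top\wedge[0]\dia0\top$. For a countable scale, $Y$ is countable, metrizable, nonempty and without isolated points. Every such space is homeomorphic to $\rat$~\cite{Sierpinski}.

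It remains to treat frames. Take $M_t$ for \Gpi\ and the standard scale, and put $xS_ny$ iff $x\in d^{\omega^n}\{y\}$. Then $S_0=R$. The frame is well-founded, and it is nested by Lemma~\ref{lem:iter}. Enumerate a point $y=y_0$ and its predecessors so that $y_\xi Ry_\eta$ iff $\eta<\xi$. Then $y_\xi S_ny_\eta$ iff $\xi\ge\eta+\omega^n$. Hence $y_\xi S_{n+1}y$ implies $y_\xi S_{n+1}y_{\omega^n}S_ny$, and the frame is $\Pi$-dense.

If $xS_ny$ with $y\in W_\psi$, then $\rho_\psi(x)\ge\omega^n$, so $\psi\in D^n_x$. Conversely, let $\psi\in D^n_x$. The point $x$ is the root of a copy of the model of its own label. So it sees a tower of $\omega^n$ copies whose copy $M^0$ contains some $y\in W_\psi$, and $xS_ny$. Therefore each $\psi\in F$ has truth set $W_\psi$ in the relational semantics too.\qed
\end{proof}

\begin{theorem}\label{th:pspace}
For every $\pi$, the logics \Cpi\ and \Gpi\ are \PSPACE-complete. Both are decidable in deterministic space $O((\pi+1)^2|\phi|^2)$, uniformly in $\pi$.
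\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:accept}, \ref{lem:model}, \ref{lem:space} and~\ref{lem:valid}, $\phi$ is consistent iff some accepted type $t$ has $\phi\in A_t$. A type takes $O((\pi+1)|\phi|)$ bits. Each call of \sat\ stores a constant number of objects of that size, and the recursion depth is at most $(\pi+1)|\phi|+1$.

The meaning of $\dia0$ in a space does not depend on $\pi$. So by Theorem~\ref{th:complete} the $\dia0$-fragments of the two logics are $\mathbf{K4}$ and $\mathbf{GL}$, which are \PSPACE-hard~\cite{Ladner,CZ}.\qed
\end{proof}

\section{Consequences for derived sets}\label{sec:derived}

Consider first the language with a diamond $\Diamond^\alpha$ for every ordinal $\alpha\ge1$, interpreted as $d^\alpha$. Write $\Diamond$ for $\Diamond^1$.

\begin{theorem}\label{th:all}
The formulas valid in all $T_D$ spaces form the least normal logic containing, for all $\alpha,\beta\ge1$,
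\begin{gather*}
\Diamond^\beta\Diamond^\alpha p\leftrightarrow\Diamond^{\alpha+\beta}p,\qquad\quad
\Diamond^{\alpha+\beta}p\to\Diamond^\alpha p,\\
\Diamond p\to\Diamond(p\wedge\neg\Diamond p)\vee\Diamond^\alpha p.
\end{gather*}
For scattered spaces, delete the last disjunct of the third scheme.
\end{theorem}
\begin{proof}
Validity follows from Lemma~\ref{lem:iter} and the proof of Lemma~\ref{lem:valid}. By Cantor's normal form, the first scheme rewrites any formula into one whose diamonds are indexed by powers of $\omega$. Together with $1$, these finitely many powers form a scale. For this scale, the first scheme gives (De), the first two give (A1) and (A2), and the third gives (A3) or L\"ob's axiom. Now apply Theorem~\ref{th:complete}.\qed
\end{proof}

From now on the scale is the standard one. For $\alpha<\omega^{\pi+1}$ with Cantor normal form $\omega^{n_1}+\dots+\omega^{n_k}$, where $n_1\ge\dots\ge n_k$, put
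\[
\Box^\alpha\bot=[n_k]\cdots[n_1]\bot.
\]
In particular $\Box^0\bot=\bot$. In a space or transitive frame $X$, this formula defines $X\setminus d^\alpha X$. By Lemma~\ref{lem:iter} and Theorem~\ref{th:complete},
\begin{equation}\label{eq:boxes}
\Gpi\vdash[n]\Box^\beta\bot\to\Box^\alpha\bot\qquad\text{whenever }\beta+\omega^n\le\alpha<\omega^{\pi+1}.
\end{equation}
For $0<\alpha<\omega^{\pi+1}$, let $\Gpi_\alpha$ be the normal extension of \Gpi\ by $\Box^\alpha\bot$. For $\alpha=\omega^{\pi+1}$, let it be \Gpi\ itself.

\begin{lemma}\label{lem:alpha}
Let $0<\alpha\le\omega^{\pi+1}$, and let $\phi$ be $\Gpi_\alpha$-consistent. For a suitable $F\ni\phi$, there is a type $t$, accepted in \Gpi, with $\phi\in A_t$ and $\beta(t)<\alpha$.
\end{lemma}
\begin{proof}
For $\alpha=\omega^{\pi+1}$, use Lemma~\ref{lem:accept} and~(\ref{eq:beta}). Otherwise apply Lemma~\ref{lem:accept} to $\phi\wedge\Box^\alpha\bot$. The root of $M_t$ satisfies $\Box^\alpha\bot$, so its rank is less than $\alpha$.\qed
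\end{proof}

We view an ordinal $\Lambda>0$ as the space of the ordinals below it, with the order topology. Let $\hgt(\Lambda)$ be the least $\alpha$ with $d^\alpha\Lambda=\emptyset$. For $\beta\ge1$, the set $d^\beta\Lambda$ consists of the nonzero multiples of $\omega^\beta$ below $\Lambda$. So $\beta<\hgt(\Lambda)$ iff $\omega^\beta<\Lambda$, and $\hgt(\omega^\alpha)=\alpha$ for $\alpha\ge1$.

\begin{theorem}\label{th:ordinals}
The logic of an ordinal $\Lambda>0$ is $\Gpi_\alpha$, where $\alpha=\min(\hgt(\Lambda),\omega^{\pi+1})$. The logics $\Gpi_\alpha$, $0<\alpha\le\omega^{\pi+1}$, all occur, and they strictly decrease as $\alpha$ increases. In particular, the logic of $\Lambda$ is \Gpi\ iff $\Lambda\ge\omega^{\omega^{\pi+1}}$.
\end{theorem}
\begin{proof}
Ordinals are scattered, so $\Gpi_\alpha$ is valid in $\Lambda$. Let $\phi$ be consistent with it. Take $t$ from Lemma~\ref{lem:alpha}, put $\beta=\beta(t)$, and let $Y$ be the space obtained from $M_t$ by Lemma~\ref{lem:space}. It satisfies $\phi$ at some point. It is countable, compact and Hausdorff, and $d^\beta Y$ is a single point.

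If $\beta\ge1$, every such space is homeomorphic to $[0,\omega^\beta]$, by the theorem of Mazurkiewicz and Sierpi\'nski~\cite{MS}. If $\beta=0$, it is a single point. As $\beta<\hgt(\Lambda)$, in both cases $Y$ is homeomorphic to an open subspace of $\Lambda$. Derivatives commute with restriction to open subspaces, so $\phi$ is satisfiable in $\Lambda$.

Thus $\Gpi_\alpha$ is the logic of $\omega^\alpha$. If $\beta<\alpha$, then $\omega^\beta$ is open in $\omega^\alpha$, and $\Box^\beta\bot$ fails in $\omega^\alpha$. The remaining claims follow.\qed
\end{proof}

\section{Consequences for provability}\label{sec:prov}

Let $T$ be a consistent extension of \PA\ in the language of arithmetic. We assume neither that $T$ is sound nor that it is recursively axiomatized. For a formula $P(x)$ and a sentence $\theta$, we write $P\theta$ for $P(\ulcorner\theta\urcorner)$.

A \emph{$\Pi$-dense family for $T$} is a sequence $P_0,\dots,P_\pi$ of $\Sigma_1$ formulas such that, for all sentences $\theta,\eta$ and all $\Sigma_1$ sentences $\sigma$:
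\begin{description}
\item[(P1)] if $T\vdash\theta$, then $T\vdash P_0\theta$;
\item[(P2)] $T\vdash P_n(\theta\to\eta)\to(P_n\theta\to P_n\eta)$, for $n\le\pi$;
\item[(P3)] $T\vdash\sigma\to P_0\sigma$;
\item[(P4)] $T\vdash P_n\theta\to P_{n+1}\theta$, for $n<\pi$;
\item[(P5)] $T\vdash P_{n+1}P_n\theta\leftrightarrow P_{n+1}\theta$, for $n<\pi$.
\end{description}
The left-to-right half of (P5) is the density axiom.

A \emph{realization} $*$ sends atoms to sentences, commutes with the connectives, and satisfies $(\dia n\psi)^*=\neg P_n\neg\psi^*$. The \emph{provability logic} of the family over $T$ is the set of all $\phi$ such that $T\vdash\phi^*$ for every $*$. Its \emph{characteristic} is the least $\alpha<\omega^{\pi+1}$ with $T\vdash(\Box^\alpha\bot)^*$, or $\omega^{\pi+1}$ if there is none. The characteristic is positive because $T$ is consistent.

\begin{theorem}\label{th:arith}
The provability logic of a $\Pi$-dense family of characteristic $\alpha$ is $\Gpi_\alpha$.
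\end{theorem}
\begin{proof}
The provability logic is normal by (P1), (P2) and (P4). It contains (De) and (A1) by (P5) and (P4), and L\"ob's axiom by the usual argument from (P1)--(P3)~\cite{Boolos}. For (A2), the implication $P_n\theta\to P_0P_n\theta$ is an instance of (P3). The implication $P_n\theta\to P_nP_0\theta$ follows by induction on $n$. For $n=0$ it is (P3), and $P_{n+1}\theta$ implies in turn $P_{n+1}P_n\theta$, $P_{n+1}P_nP_0\theta$ and $P_{n+1}P_0\theta$. So the provability logic contains $\Gpi_\alpha$. We also note that (P4) and (P5) give
\begin{equation}\label{eq:absorb}
T\vdash P_mP_l\theta\to P_m\theta\qquad(l<m).
\end{equation}

For the converse, let $\phi\notin\Gpi_\alpha$. Lemma~\ref{lem:alpha} gives an accepted type $t$ with $\neg\phi\in A_t$ and $\beta(t)<\alpha$. We adapt Solovay's construction~\cite{Solovay}.

Unfold the chosen witnesses into a finite tree, whose top node $r$ is labelled $t$. For each $n$ and each $\psi\in D^n_x$, a node $x$ has a child $y$ labelled with the chosen $n$-witness for $\psi$, and we put $\ell(y)=n$. Put $\ell(r)=0$, and add an unlabelled node $o$ whose only child is $r$. Write $x\preceq y$ if $y$ is $x$ or a descendant of $x$. Write $\beta(x)$ for the value of $\beta$ at the label of $x$.

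Let $P_n(v)$ be $\exists z\,B_n(z,v)$ with $B_n$ bounded. By the diagonal lemma, define a primitive recursive function $h$, with sentences $\lambda_x$ saying that $h$ is eventually equal to $x$, as follows. We have $h(0)=o$. The value $h(s+1)$ is the first child $y$ of $h(s)$ such that $B_{\ell(y)}(z,\ulcorner\neg\lambda_y\urcorner)$ holds for some $z\le s$. If there is no such child, $h(s+1)=h(s)$. Let $\sigma_x$ be the $\Sigma_1$ sentence $\exists s\,h(s)=x$. Then $T$ proves:
\begin{description}
\item[(S1)] exactly one $\lambda_x$ holds, and $\sigma_x\leftrightarrow\bigvee_{x\preceq y}\lambda_y$;
\item[(S2)] $\lambda_x\to\neg P_{\ell(y)}\neg\lambda_y$, if $y$ is a child of $x$;
\item[(S3)] $\sigma_x\to P_{\ell(x)}\neg\lambda_x$, if $x\ne o$;
\item[(S4)] $\sigma_x\to P_0\sigma_x$, and hence $\sigma_x\to P_0\neg\lambda_y$ if $x\not\preceq y$.
\end{description}
The first three follow from the definition of $h$, and the last from (P3).

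\smallskip\noindent\emph{Claim 1. Let $x=z_0,\dots,z_k$ be nodes other than $o$, each a child of the previous one. If $\ell(x)\le m$, and $\ell(z_j)<m$ for all $j\ge1$, then $T\vdash\lambda_x\to P_m\neg\lambda_{z_k}$.}

\smallskip
We use induction on $k$. The case $k=0$ follows from (S3). For $k>0$ we have
\[
T\vdash\sigma_x\wedge\bigwedge_{j<k}\neg\lambda_{z_j}\to P_{\ell(z_k)}\neg\lambda_{z_k}.
\]
Indeed, under the antecedent the limit $w$ of $h$ either is $z_k$, and (S3) applies, or satisfies $w\not\preceq z_k$, and (S4) applies. By (S4) and the induction hypothesis, $\lambda_x$ implies that the antecedent is $P_m$-provable. So $\lambda_x$ implies $P_mP_{\ell(z_k)}\neg\lambda_{z_k}$, and~(\ref{eq:absorb}) finishes the proof.

\smallskip
Let $p^*$ be the disjunction of the $\lambda_x$ with $x\ne o$ and $p\in A_x$.

\smallskip\noindent\emph{Claim 2. For $x\ne o$ and $\psi\in F$, $T$ proves $\lambda_x\to\psi^*$ if $\psi\in A_x$, and proves $\lambda_x\to\neg\psi^*$ otherwise.}

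\smallskip
We use induction on the formula. Atoms and connectives are handled by (S1). Suppose the claim holds for $\psi$. It suffices to show, for all $m$, that $T$ proves $\lambda_x\to(\dia m\psi)^*$ if $\psi\in D^m_x$, and proves $\lambda_x\to P_m\neg\psi^*$ otherwise.

For the first statement, argue by induction from the leaves. If $\psi\in D^m_x$, then $x$ has a child $y$ with $\ell(y)=m$ and $\psi\in E_y$. The two induction hypotheses give $T\vdash\lambda_y\to(\psi\vee\dia0\psi)^*$. Now (S2) and (A2) give $T\vdash\lambda_x\to(\dia m\psi)^*$.

For the second, let $\psi\notin D^m_x$. By (S1), it suffices to show for each node $y$ that $T$ proves $\lambda_y\to\neg\psi^*$ or proves $\lambda_x\to P_m\neg\lambda_y$. If $x\not\preceq y$, use (S4). If $x\preceq y$ and $\psi\notin A_y$, use the claim for $\psi$.

Otherwise let $x=z_0,\dots,z_k=y$ be the path from $x$ to $y$. Then $\psi\in E_{z_j}$ for all $j$. If $\ell(x)>m$, repeatability gives $\psi\in D^{\ell(x)-1}_x\subseteq D^m_x$. If $\ell(z_j)\ge m$ for some $j\ge1$, then $\psi\in D^m_{z_{j-1}}\subseteq D^m_x$. Both are impossible, so Claim~1 applies.

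\smallskip\noindent\emph{Claim 3. For $x\ne o$, $T\vdash\sigma_x\wedge\neg\lambda_x\to(\Box^{\beta(x)}\bot)^*$.}

\smallskip
We use induction from the leaves. By (S1), the antecedent implies $\sigma_y$ for some child $y$ of $x$; at a leaf it is refutable. By (S3) and (S4), $\sigma_y$ implies $P_{\ell(y)}(\sigma_y\wedge\neg\lambda_y)$. By induction it therefore implies $([\ell(y)]\Box^{\beta(y)}\bot)^*$. We conclude by~(\ref{eq:beta}) and~(\ref{eq:boxes}).

\smallskip
Finally, suppose that $T\vdash\phi^*$. By Claim~2, $T\vdash\neg\lambda_r$. Hence $T\vdash P_0\neg\lambda_r$, and $T\vdash\neg\lambda_o$ by (S2). So $T\vdash\sigma_r\wedge\neg\lambda_r$, and Claim~3 gives $T\vdash(\Box^{\beta(t)}\bot)^*$. This contradicts $\beta(t)<\alpha$.\qed
\end{proof}

Parikh's rule~\cite{Parikh} infers a sentence from the statement that it is provable. We iterate it. Let $P_0$ be the usual provability predicate of \PA. Let $P_{n+1}\theta$ be the natural $\Sigma_1$ formula saying that $\theta$ can be derived from theorems of \PA\ by modus ponens and the rule
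\[
\frac{P_n\eta}{\eta}.
\]

\begin{theorem}\label{th:parikh}
The iterated Parikh predicates $P_0,\dots,P_\pi$ form a $\Pi$-dense family for \PA, with provability logic \Gpi. For $0<\alpha<\omega^{\pi+1}$, they also form a $\Pi$-dense family for $\PA+(\Box^\alpha\bot)^*$, with provability logic $\Gpi_\alpha$. So the provability logics of $\Pi$-dense families are exactly the logics of nonzero ordinals.
\end{theorem}
\begin{proof}
Conditions (P1)--(P3) for \PA\ are standard or hold by definition. Reason in \PA, with $\theta$ a variable. The rule gives $P_{n+1}P_n\theta\to P_{n+1}\theta$. By formalized $\Sigma_1$-completeness, $P_n\theta$ implies $P_0P_n\theta$, hence $P_{n+1}P_n\theta$, hence $P_{n+1}\theta$. This is (P4).

For the other half of (P5), we show $P_{n+1}P_n\theta$ by induction on a derivation of $\theta$. If $\theta$ is a theorem of \PA, then $P_n\theta$ holds, and so does $P_0P_n\theta$. A step of modus ponens is handled by the instance of (P2) for $P_n$, which is $P_0$-provable. If $\theta$ was obtained by the rule, then $P_n\theta$ was itself derived. This ends the argument inside \PA.

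Since \PA\ is sound, induction on $n$ shows that $P_n$ defines the set of theorems of \PA\ in the standard model. So $\PA\vdash P_n\theta$ implies $\PA\vdash\theta$, and \PA\ proves no $(\Box^\alpha\bot)^*$. The characteristic is $\omega^{\pi+1}$, and Theorem~\ref{th:arith} gives the first statement.

Now let $\sigma=(\Box^\alpha\bot)^*$ and $T=\PA+\sigma$. The sentence $\sigma$ is equivalent in \PA\ to a $\Sigma_1$ sentence, so $T\vdash P_0\sigma$. If $T\vdash\theta$, then $\PA\vdash P_0(\sigma\to\theta)$, and so $T\vdash P_0\theta$. This is (P1), and the other conditions are inherited from \PA. By the first statement, $T\vdash(\Box^\beta\bot)^*$ iff $\Gpi\vdash\Box^\alpha\bot\to\Box^\beta\bot$. By Theorem~\ref{th:ordinals} this holds iff $\alpha\le\beta$. So $T$ is consistent and the characteristic is $\alpha$. Theorems~\ref{th:arith} and~\ref{th:ordinals} give the rest.\qed
\end{proof}

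\section*{Conclusion}
In well-founded time, bounded density expresses that $\omega^{n+1}$ steps absorb $\omega^n$ steps. Over the background axioms (A1), (A2) and L\"ob's axiom, it is the only principle needed for iterated derivatives on scattered spaces, and for iterated Parikh rules over \PA. We leave three questions open. What is the logic of the transfinite derivatives on the real line, where connectedness contributes further axioms? Do \Cpi\ and \Gpi\ have interpolation? And which provability logics arise when only the density half of (P5) is assumed?

\end{document}
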